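\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the error estimate for the random-batch Monte Carlo method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the Wasserstein error estimate of Li, Xu and Zhao for the random-batch Monte Carlo method. Apart from a centered batch term, the error after one step is the time average of a single function along the exact path. Jensen's inequality and one Taylor expansion then give the recursion for the mean-square error. The proof uses no stochastic calculus, no interpolation of the scheme, and no separate estimates of local weak and strong errors. It yields the full estimate, with explicit constants and for every step size.
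\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibrium properties of $N$ interacting particles in $\bbR^d$ are averages with respect to the Gibbs distribution
\begin{gather}
\pi(x_1,\ldots,x_N)\propto\exp\Big[-\beta\Big(w\sum_i V(x_i)+w^2\sum_{i<j}U(x_i-x_j)\Big)\Big],
\end{gather}
where $\beta$ is the inverse temperature and $w$ is the weight of a particle. When $U$ has long range, a Metropolis move of one particle costs $O(N)$ operations. The random-batch Monte Carlo (RBMC) method of Li, Xu and Zhao \cite{LXZ} lowers this to $O(1)$. It writes $U=U_1+U_2$, with $U_1$ smooth and $U_2$ of short range, proposes a move by Langevin dynamics under $V$ and $U_1$, and accepts or rejects it using $U_2$. The dynamics is discretized with random batches, following stochastic gradient Langevin dynamics (SGLD) \cite{WT} and the random batch method \cite{JLL}.

With exact Langevin dynamics the move satisfies detailed balance, as a direct consequence of the reversibility of the diffusion \cite[Theorem 2.1]{LXZ}. The systematic error therefore comes from the discretization. The main theorem of that paper, \cite[Theorem 3.1]{LXZ}, bounds the discretization error in the Wasserstein distance, and it is the subject of this note. Its original proof interpolates the scheme in continuous time, differentiates the mean-square error, and treats several families of cross terms by It\^o's formula.

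The shortest other routes we know specialize the classical analysis of the Euler scheme \cite{KP,MT}. In Milstein's approach one bounds the mean and the mean square of the local error separately, and combines the two bounds with a stability estimate; see \cite[Theorem 1.1]{AC} for a recent formulation. Alternatively, one splits the accumulated error into a drift part and a martingale, and applies the It\^o isometry and Gr\"onwall's lemma. For strongly convex potentials, Dalalyan and Karagulyan \cite[Theorem 5]{DK} proved a close analogue of the estimate before \cite{LXZ}. Sharper long-time bounds are now known for SGLD \cite{LW,PaW} and for the scheme with exact gradients \cite{PeW}. They assume strong convexity or a warm start, whereas the theorem considered here concerns nonconvex potentials and a deterministic starting point.

We keep the synchronous coupling used in \cite{LXZ}, but we do not separate the local error from the error inherited from earlier steps. Their sum is a time average, and we apply Jensen's inequality to that sum. What remains is the expectation of one scalar function of the diffusion at one time, which a Taylor expansion controls. We have not found this reduction in the literature, although its ingredients are standard. Reading the drift integral as an average over time is familiar from the randomized midpoint method \cite{SL}. The Taylor bound for a centered perturbation is the usual weak-error argument, applied for instance to the potential in \cite{DMM}. The batch noise is removed by orthogonality, as in \cite{DK,LXZ,PaW}.

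Section \ref{sec:scheme} describes the scheme and bounds the variance of the random force. Section \ref{sec:error} states and proves the error estimate and compares the proof with earlier ones. Section \ref{sec:conc} concludes.

\section{Langevin step with random batches}\label{sec:scheme}

Fix the index $i$ of the moving particle and the positions $x_j$ of the others, $j\in J:=\{1,\ldots,N\}\setminus\{i\}$. Put
\begin{gather}
\lambda=\frac{1}{w(N-1)},\qquad D=\frac{1}{\beta w^2(N-1)},\qquad B(t)=\sqrt{2D}\,W(t),
\end{gather}
where $W$ is a standard Brownian motion in $\bbR^d$. For a nonempty set $S\subset J$, define
\begin{gather}
b_S(z):=-\lambda\nabla V(z)-\frac{1}{|S|}\sum_{j\in S}\nabla U_1(z-x_j),\qquad b:=b_J.
\end{gather}
The exact Langevin step is the solution of
\begin{gather}\label{eq:sde}
Y(t)=Y(0)+\int_0^t b(Y(s))\,ds+B(t).
\end{gather}
Given a step size $\tau>0$ and a batch size $2\le p\le N$, the RBMC method replaces it by
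\begin{gather}\label{eq:scheme}
X_{k+1}=X_k+\tau\, b_{\xi_k}(X_k)+B(t_{k+1})-B(t_k),\qquad t_k:=k\tau.
\end{gather}
The batches $\xi_k$ are uniformly distributed subsets of $J$ of size $p-1$, independent of each other and of $W$.

The hypotheses of \cite{LXZ} are that $\lambda=O(1)$ and that $V$ and $U_1$ are smooth with bounded derivatives up to third order. We accordingly fix a constant $M$ such that
\begin{gather}\label{eq:M}
|\lambda|\,\|\nabla^\ell V\|_\infty+\|\nabla^\ell U_1\|_\infty\le M,\qquad \ell=1,2,3,
\end{gather}
where tensors carry the operator norm. Then $|b|$, $|\partial_u b|$ and $|\partial_u^2 b|$ are at most $M$ for every unit vector $u$. In particular, \eqref{eq:sde} has a unique solution for each path of $B$.

About the batches we need only the following textbook fact on sampling without replacement.

\begin{lemma}\label{lmm:batch}
For fixed $x\in\bbR^d$, the random vector $\zeta:=b_{\xi_0}(x)-b(x)$ satisfies
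\begin{gather}\label{eq:v}
\bbE\zeta=0,\qquad \bbE|\zeta|^2\le v:=\frac{\|\nabla U_1\|_\infty^2}{p-1}.
\end{gather}
\end{lemma}

\begin{proof}
Let $a_j$ be $-\nabla U_1(x-x_j)$ minus its average over $j\in J$. Then $(p-1)\zeta=\sum_{j\in\xi_0}a_j$, $\sum_{j\in J}a_j=0$, and $\sum_{j\in J}|a_j|^2\le (N-1)\|\nabla U_1\|_\infty^2$. Each index lies in $\xi_0$ with probability $\theta_1=(p-1)/(N-1)$, so $\bbE\zeta=0$. Each pair of distinct indices lies in $\xi_0$ with the same probability $\theta_2\ge0$, so
\[
(p-1)^2\,\bbE|\zeta|^2=(\theta_1-\theta_2)\sum_{j\in J}|a_j|^2+\theta_2\Big|\sum_{j\in J}a_j\Big|^2\le(p-1)\|\nabla U_1\|_\infty^2.\qedhere
\]
\end{proof}

\section{Error of the transition probability}\label{sec:error}

\subsection{The estimate and its proof}

Let $T=m\tau$ with $m\in\mathbb{N}$. Write $Q(x,\cdot)$ and $\widetilde Q(x,\cdot)$ for the laws of $Y(T)$ and $X_m$ when $Y(0)=X_0=x$. The distance $W_2(\mu,\nu)$ is the infimum of $(\bbE|Z-Z'|^2)^{1/2}$ over all pairs of random vectors with $Z\sim\mu$ and $Z'\sim\nu$. Inequality \eqref{eq:original} below is \cite[Theorem 3.1]{LXZ}.

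\begin{theorem}\label{thm:main}
Assume \eqref{eq:M}, and set $c=2M+1$ and $K=M(M+3+dD)$. For every $\tau>0$ and $m\in\mathbb{N}$,
\begin{gather}\label{eq:explicit}
\sup_x W_2\big(Q(x,\cdot),\widetilde Q(x,\cdot)\big)^2\le\frac{e^{cT}-1}{c}\left(\frac{\|\nabla U_1\|_\infty^2}{p-1}\,\tau+K^2\tau^2\right).
\end{gather}
In particular, there is a constant $C$, depending only on $M$ and $d$, such that
\begin{gather}\label{eq:original}
\sup_x W_2\big(Q(x,\cdot),\widetilde Q(x,\cdot)\big)\le C\sqrt{(e^{CT}-1)\left(\frac{\|\nabla U_1\|_\infty}{p-1}\,\tau+(1+D^2)\tau^2\right)}.
\end{gather}
\end{theorem}

\begin{proof}
We first consider one step from arbitrary deterministic points $Y(0)=y$ and $X_0=x$. Put $r=|y-x|$ and
\[
F(z):=y-x+\tau\big(b(z)-b(x)\big),\qquad \varphi(z):=|F(z)|^2.
\]

{\it Step 1 --- Jensen's inequality.} The noise $B$ cancels when \eqref{eq:scheme} is subtracted from \eqref{eq:sde}, leaving
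\[
Y(\tau)-X_1=\frac1\tau\int_0^\tau F(Y(s))\,ds-\tau\zeta.
\]
The vector $\zeta$ is independent of $Y$. Lemma \ref{lmm:batch} and Jensen's inequality therefore give
\begin{gather}\label{eq:jensen}
\bbE|Y(\tau)-X_1|^2\le\frac1\tau\int_0^\tau\bbE\varphi(Y(s))\,ds+v\tau^2.
\end{gather}

{\it Step 2 --- Taylor's formula.} Since $|F|\le r+2M\tau$, for every unit vector $u$ both
\begin{gather}\label{eq:derivatives}
\partial_u\varphi=2\tau F\cdot\partial_u b\qquad\text{and}\qquad
\partial_u^2\varphi=2\tau F\cdot\partial_u^2 b+2\tau^2|\partial_u b|^2
\end{gather}
are bounded in absolute value by $A:=2M\tau(r+3M\tau)$. For $0\le s\le\tau$, the point $Y(s)$ is within $M\tau$ of $y+B(s)$. Hence
\[
\varphi(Y(s))\le\varphi(y+B(s))+AM\tau\le\varphi(y)+\nabla\varphi(y)\cdot B(s)+\tfrac12A|B(s)|^2+AM\tau.
\]
We have $\varphi(y)\le(1+M\tau)^2r^2$, $\bbE B(s)=0$ and $\bbE|B(s)|^2\le2dD\tau$. With $\kappa:=M(M+dD)$, it follows that
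\begin{gather}\label{eq:taylor}
\bbE\varphi(Y(s))\le(1+M\tau)^2r^2+2\kappa\tau^2(r+3M\tau)\le e^{c\tau}r^2+K^2\tau^3.
\end{gather}
The last inequality uses $2\kappa\tau^2r\le\tau r^2+\kappa^2\tau^3$, followed by $(1+M\tau)^2+\tau\le e^{c\tau}$ and $\kappa^2+6M\kappa\le(\kappa+3M)^2=K^2$.

{\it Step 3 --- Iteration.} Now start both processes at the same point, and let $\varepsilon_k:=\bbE|Y(t_k)-X_k|^2$. The pair $(Y(t_k),X_k)$ is independent of the batch $\xi_k$ and the increments of $B$ after $t_k$. Conditioning on this pair and applying \eqref{eq:jensen} and \eqref{eq:taylor}, we get
\[
\varepsilon_{k+1}\le e^{c\tau}\varepsilon_k+\tau(v\tau+K^2\tau^2),\qquad\varepsilon_0=0.
\]
Thus
\[
\varepsilon_m\le(v\tau+K^2\tau^2)\sum_{k=0}^{m-1}\tau e^{ct_k}\le(v\tau+K^2\tau^2)\int_0^Te^{ct}\,dt.
\]
This proves \eqref{eq:explicit}, because $(Y(T),X_m)$ is a coupling of the two laws. Finally, \eqref{eq:original} follows from $c\ge1$, $\|\nabla U_1\|_\infty\le M$ and $K^2\le M^2\big((M+3)^2+d^2\big)(1+D^2)$.
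\end{proof}

\begin{remark}
The constant $C$ is uniform in $N$, $p$, $D$, $\tau$, $T$ and the positions $x_j$. Its dependence on the bounds \eqref{eq:M} is implicit in \cite{LXZ}, where one factor $\|\nabla U_1\|_\infty$ of the batch variance is likewise absorbed into $C$.
\end{remark}

\subsection{Some comments on the proof}

\begin{enumerate}
\item
The difficulty in the theorem is that the local error
\[
R=\int_0^\tau\big(b(Y(s))-b(y)\big)\,ds
\]
is in general of size $\tau^{3/2}$ in $L^2$. Adding $T/\tau$ such errors by the triangle inequality would give a term of order $\tau$ in place of $K^2\tau^2$ in \eqref{eq:explicit}. The earlier arguments recover the lost order by estimating $\bbE R$ separately from $\bbE|R|^2$, or by extracting a martingale from the sum of the local errors. Here the inherited error $y-x$ stays inside the square, so the cancellation is just $\bbE B(s)=0$ in Step 2. All that is left of the two local estimates is the product rule \eqref{eq:derivatives}. In terms of \cite{LXZ}, the single bound \eqref{eq:taylor} replaces the interpolating process and the estimates of the terms $I_1$, $I_2$, $J_1$ and $J_2$.

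\item
Jensen's inequality costs nothing in order. The gap between its two sides is the variance of $s\mapsto F(Y(s))$ over $[0,\tau]$, which is unaffected by the constant $y-x$. It is at most $M^2\tau\int_0^\tau|Y(s)-y|^2\,ds$, whose expectation is $O(\tau^3)$ as $\tau\to0$.

\item
The proof uses neither the gradient form of $b$ nor the Gaussian law of $B$. It applies unchanged when \eqref{eq:sde} and \eqref{eq:scheme} are driven by any centered L\'evy process with $\bbE|B(s)|^2\le2dDs$.

\item
The RBMC algorithm allows variable steps $\tau_k=t_{k+1}-t_k$, while the estimate in \cite{LXZ} is stated for constant steps. Steps 1 and 2 apply to each $\tau_k$, and
\[
\sum_{k=0}^{m-1}\tau_ke^{c(T-t_{k+1})}\le\int_0^Te^{c(T-t)}\,dt,\qquad T=t_m.
\]
Theorem \ref{thm:main} therefore holds for variable steps as well, with $\tau=\max_k\tau_k$.
\end{enumerate}

\section{Conclusions}\label{sec:conc}

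We have proved the error estimate of Li, Xu and Zhao under its original hypotheses and with the same dependence on the step size, the batch size, the diffusion coefficient and the time horizon. Applying Jensen's inequality to the whole error after one step reduces the problem to a Taylor expansion of one scalar function. The only probabilistic inputs are independence and the first two moments of the noise and of the random force.

\end{document}
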